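# Two-Sided Finite Predictive States of Mixing Analytic Systems Are Matrix Products

Claude

*Autonomous unpublished manuscript*

## Abstract

The Predictive Linear-Gaussian (PLG) model shows that a system with continuous observations can have an exact, finite-dimensional predictive state. We ask what form such a state can take without linearity or Gaussian noise. Our systems are hidden Markov chains, on general state spaces, that satisfy a mixing condition and have positive, analytic emission densities. Suppose that such a system and its time reversal each have a continuous $d$-dimensional predictive state. We prove that almost every trace is then summarized by its first and last $(d+2)^2$ observations together with a product of matrices. These matrices have order at most $(d+1)^2$, and each depends only on a sliding window of observations. We also obtain a closed form for the likelihood of a trace with generic periodic padding: past and future are coupled through powers of polynomials and the exponential of a rational function. Both results have converses. An example shows that the hypothesis on the time reversal cannot be dropped.

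## 1 INTRODUCTION

A predictive state representation (PSR) summarizes a history by what it implies about future observations (Littman, Sutton, & Singh, 2001). Three exact finite summaries are familiar. History-window models keep the last few observations. Linear PSRs and observable operator models multiply a vector by one matrix per observation (Jaeger, 2000; Singh, James, & Rudary, 2004). The PLG of Rudary, Singh, and Wingate (2005) keeps the mean and covariance of the next few observations, and can represent any scalar-output linear dynamical system (LDS).

The PLG was built by assuming first that a finite predictive state exists, and then that the system is Gaussian and linear. Nonlinear updates have also been studied, both for discrete observations (Rudary & Singh, 2003) and for continuous ones (Wingate & Singh, 2006). This leaves a basic question: how much structure follows from the existence of a finite state alone?

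For independent observations, the Darmois–Koopman–Pitman theorem gives the answer. Under regularity conditions, a sufficient statistic of bounded dimension can be replaced by a sum, and the likelihood is exponential (Koopman, 1936). For dynamical systems the question is studied under the name of *finite-dimensional filters*. In discrete time, Sawitzki (1981) and Ferrante and Runggaldier (1990) derived exponential-family necessary conditions, and Runggaldier and Spizzichino (2001) gave sufficient conditions. In continuous time with Gaussian observation noise, the Lie-algebraic program of Brockett (1981) has produced nonexistence results (Hazewinkel, Marcus, & Sussmann, 1983; Chaleyat-Maurel & Michel, 1984) and a classification under a maximal rank hypothesis (Yau & Hu, 2005). See arXiv:2612.24645 for recent work on nonmaximal rank. We know of no published structure theorem that leaves both the dynamics and the noise law unspecified.

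We prove such a theorem for mixing systems with analytic emissions that have a finite state in both directions of time. The sum in the classical theorem becomes a product of window-dependent matrices (Theorem 1), and the exponential becomes an elementary function of a specific kind (Theorem 2). Neither the transition operator nor the sensor needs to be injective. In the special case of additive Gaussian noise, the likelihood splits into a factor of PLG type and a factor of linear-PSR type.

The proofs use several older ideas. Bounding a state's dimension by the rank of a derivative is standard in realization theory; Emerson (2026) is a recent example. We construct a group from a generically defined product, in the manner of Weil (1955), and analyze it with the triangular decomposition of highest weight theory (e.g., Neeb, 2000).

## 2 SYSTEMS WITH FINITE PREDICTIVE STATE

A *system* consists of a stationary Markov chain $X_t$ on a standard Borel space, with marginal distribution $\pi$, and observations $Y_t\in\mathbb R^m$. Given the chain, the observations are independent with densities $\phi(y\mid X_t)$. We call an observation a *letter* and a finite sequence of observations a *word*. The stationary density of a word $u$ is $p(u)$, and its length is $|u|$.

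The *first assumption* is that the chain is **mixing**: for some $j\ge1$, the pair $(X_0,X_j)$ has an almost everywhere positive, square-integrable density with respect to $\pi\otimes\pi$. Every irreducible aperiodic finite chain qualifies. So does every stable LDS that is controllable from its process noise.

The *second assumption* is that the emissions are **analytic**: $\phi$ is positive, and $y\mapsto\phi(y\mid\cdot)$ is a real-analytic map from $\mathbb R^m$ to $L^\infty(\pi)$. For example, we may take $Y_t=h(X_t)+V_t$, where $h$ is any measurable function and $V_t$ is Gaussian, Student, logistic, or log-gamma noise.

The *third assumption* is that a finite state exists.

**Definition 1** *A system has a $d$-dimensional state if, for some initial density in $L^2(\pi)$, the following holds. For every $t$ there is a nonempty open set of histories of length $t$, and a continuous map from that set to $\mathbb R^d$ whose value determines the conditional distribution of all future observations. The system has a two-sided $d$-dimensional state if both it and its time reversal have $d$-dimensional states.*

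The initial density may be specially chosen, and the state need not be differentiable or recursive. For a reversible chain the two directions are equivalent. A two-sided finite state also exists whenever one continuous statistic of bounded dimension is a state, on all histories, for every initial density (Appendix A.2). This covers the *universal* filters of the filtering literature.

**Windowed Matrix Products** Let $M$ be a matrix-valued function of $L+1$ consecutive letters. For a word $x=y_1\cdots y_t$ with $t\ge L$, define

$$M_x=M(y_1\cdots y_{L+1})\,M(y_2\cdots y_{L+2})\cdots M(y_{t-L}\cdots y_t).\tag{1}$$

The *summary* of $x$ consists of its first $L$ letters, its last $L$ letters, and $M_x$. Each new observation shifts the last window and multiplies $M_x$ by one matrix. We call a function *meromorphic* if it is a quotient of two analytic functions.

**Theorem 1** *Suppose that a mixing system with analytic emissions has a two-sided $d$-dimensional state, and let $L=(d+2)^2$. Then there is a meromorphic $n\times n$ matrix function $M$, with $n\le(d+1)^2$, and there are open sets $O_t\subset\mathbb R^{mt}$ of full measure for $t\ge L$, on which the summary is continuous, with the following property. If $x,x'\in\bigcup_tO_t$ have the same summary, then*

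$$\frac{p(uxv)}{p(x)}=\frac{p(ux'v)}{p(x')}\qquad\text{for all words }u,v.\tag{2}$$

*Conversely, any system with such a summary, for any $L$ and $n$, has a two-sided finite state.*

The proof is in Appendix A.3. However nonlinear the original state may be, it can be replaced by a linear recursion with window-dependent coefficients, followed by a nonlinear readout. Summaries of adjacent blocks also combine associatively, which is the property that Särkkä and García-Fernández (2021) use to parallelize the Kalman filter.

The matrix $M$ has an observable meaning. The proof selects $n-1$ coordinates within a window of length $L$. Given a trace, let $\sigma_t$ consist of the number $1$ followed by the derivatives of the trace's log-density in those coordinates, for the window starting at time $t$. Then, for almost every trace containing $y_t\cdots y_{t+L}$,

$$\sigma_t=M(y_t\cdots y_{t+L})\,\sigma_{t+1}.\tag{3}$$

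The PLG assumes a linear relation among consecutive observations. Equation (3) shows that a linear relation among consecutive *scores* is forced.

## 3 THE FORM OF THE LIKELIHOOD

We next describe how the past and the future interact. To remove effects of the ends of a trace, we pad it with copies of a reference word $w$. For $|x|=i|w|$, let

$$p_w(x)=\lim_{j\to\infty}\frac{p(w^jxw^j)}{p(w^{2j+i})}.\tag{4}$$

This limit exists, is positive, and determines $p$ (Appendix A.1). The array $p_w(uwv)$, indexed by histories $u$ and futures $v$, is an unnormalized version of the system-dynamics matrix of Singh et al. (2004), with the most recent window held fixed.

**Definition 2** *An analytic germ $\Psi$ at the origin of $\mathbb R^n\times\mathbb R^n$ is elementary if*

$$\Psi(a,b)=e^{R(a,b)}\prod_{i=1}^{s}\Delta_i(a,b)^{\kappa_i},\tag{5}$$

*where $R$ is rational and regular at the origin, and the $\Delta_i$ are polynomials that do not vanish there. Complex coefficients and exponents are allowed.*

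**Theorem 2** *A mixing system with analytic emissions has a two-sided finite state if and only if there are $L$ and $n$ with the following property. For almost every $w$ of length $L$ there is an elementary $\Psi$ such that, for every $j\ge1$ and all $u,v$ near $w^j$,*

$$p_w(uwv)=p_w(u)\,p_w(v)\,\Psi\big(a(u),b(v)\big),\tag{6}$$

*where $a$ and $b$ are analytic maps to $\mathbb R^n$ that vanish at $w^j$.*

*We may take $L$ and $n$ from Theorem 1, with $a(u)$ and $b(v)$ fixed rational functions of $M_{wuw}$ and $M_{wvw}$. The logarithmic derivative of (6) then holds for almost all $u,v$ of length $jL$.*

Appendix A.4 gives the proof. A single $\Psi$ serves for histories and futures of every length $jL$.

**Gaussian Noise** When the noise is Gaussian, the likelihood is an entire function of limited growth. This eliminates most of the functions in (5), as we show in Appendix A.5.

**Corollary 1** *Suppose that a mixing system has a two-sided finite state and that $Y_t=h(X_t)+V_t$, with nondegenerate Gaussian noise $V_t$. Take $L$ from Theorem 1. For almost every $w$ of length $L$ there is a $k$ such that, for every $j$ and all $u,v$ of length $jL$,*

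$$p_w(uwv)=e^{u^TCv}\sum_{i=1}^k f_i(u)f_i'(v).$$

*The real matrix $C$ and the functions $f_i,f_i'$ may depend on $j$, but $k$ and a bound on the rank of $C$ do not.*

The three familiar kinds of memory thus account for the whole interaction: the window $w$, a Gaussian factor as in a PLG, and a finite-rank factor as in a linear PSR.

**Caveats** These results concern exact representation. They give no learning algorithm and no guarantee of numerical stability, and $M$ may have poles on a null set. We do not determine which pairs $(M,\Psi)$ arise from valid distributions. Our assumptions exclude discrete observations, as well as unstable and marginally stable LDSs.

## 4 EXAMPLES

**Familiar Models** For a stable LDS, $\log p_w$ is quadratic and we may take $\Psi=\exp(a^Tb)$. For a finite hidden Markov model, we may take $\Psi=1+a^Tb$. For a history-window model, $\Psi=1$.

**Fractional Powers** Let $\tilde P$ be the transition operator of a stationary Gaussian AR(1) process, and let $\rho(\zeta)=1+(\zeta-1)^2$. Let $\psi>0$ be the leading eigenfunction of $\rho^{-1}\tilde P$, with eigenvalue $\lambda$. Then

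$$Pf=(\lambda\psi\rho)^{-1}\tilde P(\psi f)$$

defines a reversible chain. It is mixing because its kernel is positive and $P$ is unitarily equivalent to the Hilbert–Schmidt operator $\lambda^{-1}\rho^{-1/2}\tilde P\rho^{-1/2}$.

Take $\phi(y\mid\zeta)=\rho(\zeta)\exp(y-\rho(\zeta)e^y)$. The factors $\rho$ cancel, so each update is a Gaussian integral operator conjugated by $\psi$. Pairing a forward and a backward Gaussian function gives, up to normalization and a shift of the origin,

$$\Psi=(a_1+b_1)^{-1/2}\exp\frac{(a_2+b_2)^2}{2(a_1+b_1)}.$$

This exhibits both a fractional power and a nonpolynomial $R$.

**One Direction Is Not Enough** Let $Y_t=\varepsilon_t-\varepsilon_{t-1}/2$, where the $\varepsilon_t$ are independent and each is the sum of a $\mathcal N(0,9)$ variable and an independent random sign. Their density is $q(z)\propto e^{-z^2/18}\cosh(z/9)$, which is largest at $0$. The Gaussian part of $Y$ has spectral density at least $9/4$. Hence $Y$ is distributed as unit white Gaussian noise plus a function of two consecutive terms of an i.i.d. sequence, and our first two assumptions hold.

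Put $\epsilon_0=0$ and $\epsilon_t=y_t+\epsilon_{t-1}/2$, with $y_t=0$ beyond the end of the word. Integrating over the initial innovation and using dominated convergence gives

$$p_0(y_1y_2\cdots)=\prod_{t\ge1}q(\epsilon_t)/q(0).$$

Thus $\epsilon_t$ is a one-dimensional state for the initial density obtained after a long run of zeros. However, at $y_2=y_3=\cdots=0$ and for $t\ge2$,

$$\left(\partial_{y_t}-\tfrac12\partial_{y_{t+1}}\right)\log p_0=(\log q)'(2^{1-t}y_1).$$

These functions of $y_1$ are linearly independent, since their nearest complex poles lie at different distances from $0$. By Lemma 2 below, the reversed system has no finite state. The conclusions of both theorems therefore fail.

## 5 CONCLUSION AND FUTURE WORK

For mixing systems with analytic emissions, a two-sided finite predictive state is equivalent to a windowed matrix product summary, and also to an elementary coupling between past and future. A search for new exact models in this class can therefore be confined to linear updates with window-dependent coefficients.

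Three problems remain. The first is to decide which elementary functions come from valid distributions, which extends the question of parameter constraints raised for the PLG. The second is to turn the observable relation (3) into a consistent estimator of $M$. The third is to treat controlled and nonmixing systems.

## A APPENDIX

A property holds *generically* if it holds outside the zero set of a nonzero analytic function. Such a set is open and has full measure. The span of finitely many analytic vector functions generically has its maximal dimension.

We also use the constant rank theorem: near a point of maximal rank, an analytic map is a submersion followed by an embedding. It applies to maps from $\mathbb R^N$ to a Banach space, as one sees by composing with finitely many linear functionals that preserve the rank.

### A.1 The Observable Operators

On real $L^2(\pi)$, let $Pf(\zeta)=\mathrm E[f(X_2)\mid X_1=\zeta]$, and define

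$$K(y)=\phi(y\mid\cdot)P,\qquad K(y_1\cdots y_t)=K(y_1)\cdots K(y_t).$$

Under an initial density $\nu$, the word $u$ has density $\langle\nu,K(u)1\rangle$. We write covectors on the left of operators.

**Lemma 1 (Jentzsch)** *If an integral operator on $L^2(\pi)$ has an almost everywhere positive, square-integrable kernel, then its spectral radius is a positive, algebraically simple eigenvalue with positive left and right eigenfunctions. The rest of its spectrum has strictly smaller modulus (e.g., Schaefer, 1974, Theorem V.6.6).*

For any nonempty word $w$, mixing implies that a power of $K(w)$ has such a kernel. Since $K(w)$ commutes with that power, there are positive $\lambda_w,\ell_w,r_w$ such that

$$\big(K(w)/\lambda_w\big)^j\to r_w\ell_w\ \text{ in norm},\qquad \ell_wr_w=1.\tag{7}$$

It follows that $p_w(x)=\lambda_w^{-i}\ell_wK(x)r_w$ in (4). We have $\int K(y)\,dy=P$ weakly, and $P^j$ converges to the projection onto constants. Integrating out many letters at both ends of $p_w$ and normalizing therefore recovers $p$.

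Let $\mathcal R$ be the closed span of all vectors $K(v)1$. Let $\mathcal H$ be the quotient of $\mathcal R$ by the vectors $f$ with $\langle1,K(u)f\rangle=0$ for all $u$. The operators $K$ act on $\mathcal H$, and by (7), $r_w$ and $\ell_w$ define a vector and a covector there. **All operator identities below are on $\mathcal H$.** Integrating out letters as before gives:

**(D)** As $u,v$ range over words whose lengths are multiples of $|w|$, the vectors $K(v)r_w$ span a dense subspace of $\mathcal H$, and the covectors $\ell_wK(u)$ separate its points.

We write $\ell_0,r_0$ for the eigenvectors of the one-letter word $0$.

### A.2 Rank Bounds

Let $\mathcal D(u)$ be the span of $K(u)$ and its first partial derivatives. Note that $K(u')\mathcal D(u)K(v)\subset\mathcal D(u'uv)$.

**Lemma 2** *If a system has a $d$-dimensional state, then $\dim\ell_w\mathcal D(u)\le d+1$ for all $u$ and $w$. Conversely, this bound for $w=0$ implies a $d$-dimensional state. The same holds for the reversed system with $\mathcal D(u)r_w$ in place of $\ell_w\mathcal D(u)$.*

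*Proof.* Let $\nu$ be the initial density in Definition 1. Suppose that $\nu\mathcal D(u)$, restricted to $\mathcal R$, has dimension at least $d+2$ for some $u$. By analyticity, this also happens at a point of the open set in the definition. There, some $d+1$ conditional densities of future words have independent differentials in $u$. The predictive distribution, and hence the state, is then injective on a disk of dimension $d+1$. A continuous injection of such a disk into $\mathbb R^d$ contradicts invariance of domain.

Thus $\dim\nu K(w)^j\mathcal D(u)\le d+1$ on $\mathcal R$, and (7) gives the bound.

For the converse, apply the constant rank theorem to $u\mapsto\ell_0K(u)/(\ell_0K(u)1)$, whose rank is at most $d$. Finally, (7) expresses these bounds in terms of $p$ alone, so reversing all words gives the last assertion. ∎

**Universal Filters** Suppose that one continuous statistic of bounded dimension is a state, on all histories, for every initial density. Let it agree at $x$ and $x'$. Then $\alpha K(x)$ and $\alpha K(x')$ are proportional whenever $\alpha$ is a positive combination of the covectors $1K(u)$.

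If $K(x)$ has rank at least two, comparing two independent images and their sum shows that the ratio does not depend on $\alpha$. The statistic is then also a backward state on the open set of such $x$. If that set is empty for some length $t$, then $K(xv)1$ is proportional to $K(x)1$ whenever $|x|=t$, so $t$ letters form a backward state. In either case a two-sided finite state exists.

From now on, assume a two-sided $d$-dimensional state.

**Lemma 3** *For every word $u$, $\dim\mathcal D(u)\le(d+1)^2$.*

*Proof.* Choose $v_0$ to maximize $k=\dim\mathcal D(u)K(v_0)r_0$. By Lemma 2, $k\le d+1$. By (D), some $k$ covectors $\alpha_i=\ell_0K(u_i)$ separate the points of this space.

Pad $v_0$ on the right with any number of zeros. By the maximality of $k$, the same covectors separate $\mathcal D(u)K(v)r_0$ for all nearby $v$. So if $\Lambda\in\mathcal D(u)$ satisfies $\alpha_i\Lambda=0$ for every $i$, then $\Lambda K(v)r_0=0$ for those $v$. Analyticity and (D) give $\Lambda=0$.

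Therefore $\mathcal D(u)$ embeds in $\bigoplus_i\alpha_i\mathcal D(u)$. Each summand has dimension at most $d+1$ by Lemma 2. ∎

**Lemma 4** *A generic word $y_0\cdots y_d$ is cancellative, meaning that for all covectors $\alpha$ and vectors $f$,*

$$\alpha K(y_0\cdots y_d)=0\ \Rightarrow\ \alpha K(y_0\cdots y_{d-1})=0,$$
$$K(y_0\cdots y_d)f=0\ \Rightarrow\ K(y_1\cdots y_d)f=0.$$

*Proof.* Let $k_i$ be the maximum of $\dim K(x)\mathcal D(v)r_0$ over all $v$ and all $x$ of length $i$. Then $d+1\ge k_0\ge k_1\ge\cdots\ge1$, so $k_i=k_{i+1}$ for some $i\le d$.

Fix a generic word $xy$, with $|x|=i$ and $y$ a letter. The map

$$(c,y',v)\mapsto cK(x)K(y'v)r_0$$

has rank at most $k_i$ everywhere. Its restriction to $y'=y$ attains this rank at some point $(1,y,v_0)$, and still does so when $v_0$ is padded with zeros. By the constant rank theorem, the map and its restriction have the same image germ there.

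A covector that annihilates $K(xy)$ therefore annihilates the whole map near this point. By analyticity and (D), it annihilates $K(x)$. Apply this to the last $i+1$ letters of $y_0\cdots y_d$ to obtain the first implication. The second is symmetric. ∎

Applying Lemma 4 one letter at a time gives a cancellation rule. Here and below, subwords consist of consecutive letters.

**(C)** Suppose that $|x|\ge d$ and every subword of $xv$ of length $d+1$ is cancellative. Then $\Lambda K(xv)=0$ implies $\Lambda K(x)=0$, for any bounded operator $\Lambda$. The corresponding rule holds on the left.

### A.3 Proof of Theorem 1

The converse is immediate: the summary is a state in both directions for the stationary initial density. We prove the direct statement.

**The Matrices** For $|x|\ge2d$, call a letter of $x$ *interior* if it is not among the first $d$ or the last $d$. Let $\mathfrak g_x$ be the span of $K(x)$ and its first derivatives in the interior letters. If all subwords of $uxv$ of length $d+1$ are cancellative, then (C) shows that

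$$\mathfrak g_x\to\mathfrak g_{uxv},\qquad\Lambda\mapsto K(u)\Lambda K(v)\tag{8}$$

is injective.

Let $n_i$ be the maximal dimension of $\mathfrak g_x$ for $|x|=2d+i$. By (8) and Lemma 3,

$$1=n_0\le n_1\le\cdots\le(d+1)^2.$$

So $n_i=n_{i+1}$ for some $i<(d+1)^2$. In a generic longer word $x$, the derivatives in each interior letter after the first $i$ then lie in the span of $K(x)$ and the derivatives in the preceding $i$ letters. Hence the sequence is constant from $i$ onward. Call its final value $n$, and note that $L\ge2d+i$.

Choose $n-1$ interior coordinates so that, for generic $W$ of length $L$, the column

$$\Xi(W)=\big(K(W),\partial_1K(W),\ldots,\partial_{n-1}K(W)\big)^T$$

is a basis of $\mathfrak g_W$. Fix a generic set of windows $W$ on which this holds and all subwords of length $d+1$ are cancellative. Call a word of length at least $L$ *regular* if all its subwords of length $L$ belong to this set. Between regular words, (8) is an isomorphism.

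For a regular word $y_0\cdots y_L$, there is therefore a unique invertible matrix $M$ with

$$\Xi(y_0\cdots y_{L-1})K(y_L)=M(y_0\cdots y_L)\,\big[K(y_0)\Xi(y_1\cdots y_L)\big].\tag{9}$$

Cramer's rule, applied to suitable matrix coefficients, shows that $M$ is meromorphic and is analytic on regular words. Inserting (9) into the density of a trace gives (3). Iterating it gives, for any regular word $x=Wv=uW'$ with $|W|=|W'|=L$,

$$\Xi(W)K(v)=M_x\,\big[K(u)\Xi(W')\big].\tag{10}$$

**The Reference Word** By Fubini's theorem, almost every $w$ of length $L$ has two properties: $ww$ is regular, and $wW$ and $Ww$ are regular for almost every $W$ of length $L$. Fix such a $w$, and set

$$O_t=\{x:|x|=t,\ wxw\text{ is regular}\}.$$

This set is open and has full measure.

Multiply every $K(y)$ by a common constant so that $\lambda_w=1$; this does not change $M$. Write $T=K(w)$, $\ell=\ell_w$, $r=r_w$, and $\mathfrak g=\mathfrak g_w$. Whenever $wxw$ is regular, define an invertible linear map $\tau_x$ on $\mathfrak g$ by

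$$K(wx)\,\xi=\tau_x(\xi)\,K(xw).\tag{11}$$

By (10), its matrix in the basis $\Xi(w)$ is the inverse transpose of $M_{wxw}$. In particular, the summary of $x$ determines $\tau_x$. We also have $\tau_{xwx'}=\tau_x\tau_{x'}$.

Let $\beta$ be the map (11) for the empty word, so that $T\xi=\beta(\xi)T$. Split

$$\mathfrak g=\mathfrak g_-\oplus\mathfrak g_0\oplus\mathfrak g_+$$

into the spectral subspaces of $\beta$ for eigenvalues of modulus less than, equal to, and greater than $1$. The functional $\chi(\xi)=\ell\xi r$ satisfies $\chi\circ\beta=\chi$, so it vanishes on $\mathfrak g_\pm$.

**Lemma 5** *If $\xi\in\mathfrak g_0\oplus\mathfrak g_+$, then $\xi r=\chi(\xi)r$. If $\xi\in\mathfrak g_-\oplus\mathfrak g_0$, then $\ell\xi=\chi(\xi)\ell$.*

*Proof.* Put $\theta(\xi)=\xi r-\chi(\xi)r$. Then $\theta(\beta^j\xi)=T^j\theta(\xi)$, which tends to $0$ by (7). So $\ker\theta$ is invariant under $\beta$, and $\beta$ has spectral radius below $1$ on $\mathfrak g/\ker\theta$. This proves the first claim. For the second, use $\ell\beta^{-j}(\xi)=\ell\xi T^j$ in the same way. ∎

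**Lemma 6** *If $wxw$ is regular, then $\tau_x$ determines the functional*

$$s_x(\xi)=\frac{\ell\,\xi K(xw)\,r}{\ell K(wxw)r},\qquad\xi\in\mathfrak g.$$

*Proof.* The subspaces $N_\ell=\{\xi:\ell\xi=0\}$ and $N_r=\{\xi:\xi r=0\}$ are invariant under $\beta$. By Lemma 5, their sum is the hyperplane $\ker\chi$. The functional $s_x$ vanishes on $N_\ell$ and on $\tau_xN_r$, and $s_x(T)=1$. It therefore suffices to show that $\dim(N_\ell+\tau_xN_r)\ge n-1$.

Every element of $\beta^j\tau_xN_r$ annihilates $T^jK(xw)r$. By (7), this vector converges to a positive multiple of $r$. So every limit point of $\beta^j\tau_xN_r$ in the Grassmannian is contained in $N_r$, and equals it by dimension. For large $j$ we thus have $\dim(N_\ell+\beta^j\tau_xN_r)\ge n-1$. Applying $\beta^{-j}$ completes the proof. ∎

**Sufficiency** Let $x,x'\in\bigcup_tO_t$ have the same summary. For $u,v$ near $w^j$, put

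$$z=uwxwv,\qquad F(u,v)=\ell K(z)r,$$

and define $z',F'$ similarly. Then $\tau_z=\tau_u\tau_x\tau_v=\tau_{z'}$, so $s_z=s_{z'}$ by Lemma 6.

By (8), a derivative of $K(wuw)$ in a coordinate of $u$ equals $\xi K(uw)$, where $\xi\in\mathfrak g$ does not depend on $x$. The corresponding derivative of $\log F$ is $s_z(\xi)$. Likewise, a derivative of $K(wvw)$ in a coordinate of $v$ equals $K(wv)\eta$, and the corresponding derivative of $\log F$ is $s_z(\tau_z\eta)$. Hence $d\log F=d\log F'$.

It follows that $F=cF'$ near $(w^j,w^j)$, where $c=\ell K(x)r/\ell K(x')r$ does not depend on $j$. Analyticity and (D) give

$$T\big(K(x)-cK(x')\big)T=0.$$

The words $x$ and $x'$ share their first and last windows, so (C) removes both factors $T$. Thus $K(x)=cK(x')$, which implies (2). ∎

### A.4 Proof of Theorem 2

For the direct statement we keep the notation of Appendix A.3.

**A Local Group** Let $\mathcal S_i$ be the germ at $T^i$ formed by the operators $cK(x)$, where $(c,x)$ is near $(1,w^i)$ and only interior letters vary. This parametrization has constant rank $n$. So $\mathcal S_i$ is an analytic manifold germ with tangent space $\mathfrak g_{w^i}$.

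Concatenation gives $\mathcal S_i\mathcal S_j\subset\mathcal S_{i+j}$. By (8), multiplication by $T$ on either side is an analytic isomorphism from $\mathcal S_i$ to $\mathcal S_{i+1}$. We may therefore define a map $\beta$ and a product $*$ on $G=\mathcal S_1$ by

$$Tg=\beta(g)T,\qquad(g*g')T=g\,\beta^{-1}(g').$$

The derivative of this $\beta$ at $T$ is the earlier $\beta$.

The element $T$ is an identity for $*$. The map $\beta$ preserves $*$, because

$$\beta(g*g')T^2=\beta(g)\,g'\,T=(\beta g*\beta g')T^2.$$

Both bracketings of $g*g'*g''$, multiplied on the right by $T^2$, equal $g\,\beta^{-1}(g')\,\beta^{-2}(g'')$. Inverses exist by the implicit function theorem. Thus $G$ is a local Lie group with Lie algebra $\mathfrak g$ and automorphism $\beta$, and

$$(gT^{i-1})(g'T^{j-1})=(g*\beta^ig')\,T^{i+j-1}.\tag{12}$$

Grade $\mathfrak g$ by the moduli of the eigenvalues of $\beta$. Since $\beta$ is an automorphism, brackets multiply these moduli. Hence $\operatorname{ad}a$ strictly raises the grading for $a\in\mathfrak g_+$, and $\operatorname{ad}b$ strictly lowers it for $b\in\mathfrak g_-$. Both are nilpotent.

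**The Coupling** Put $\Phi(g)=\ell gr$. Then $\Phi\circ\beta=\Phi$ and $\Phi(g*g')=\ell g\beta^{-1}(g')r$. Differentiate along one-parameter subgroups and apply Lemma 5. Near the identity, this gives

$$\begin{aligned}\Phi(g*e^\xi)&=e^{\chi(\xi)}\Phi(g)&&\text{for }\xi\in\mathfrak g_0\oplus\mathfrak g_+,\\ \Phi(e^\xi*g)&=e^{\chi(\xi)}\Phi(g)&&\text{for }\xi\in\mathfrak g_-\oplus\mathfrak g_0.\end{aligned}\tag{13}$$

By the inverse function theorem, elements near the identity factor uniquely as $g=e^\xi*e^a$ and $g'=e^b*e^{\xi'}$, with

$$\xi\in\mathfrak g_-\oplus\mathfrak g_0,\quad a\in\mathfrak g_+,\quad b\in\mathfrak g_-,\quad\xi'\in\mathfrak g_0\oplus\mathfrak g_+.$$

Then (13) yields

$$\Phi(g*g')=\Phi(g)\Phi(g')\Psi(a,b),\qquad\Psi(a,b)=\Phi(e^a*e^b).\tag{14}$$

Adding a central element of $\mathfrak g_-$ to $b$ does not change $\Psi$, since its exponential can be moved to the far left and removed by (13). The same holds for $a$, using the far right. We may therefore regard $\Psi$ as a function on $\operatorname{ad}\mathfrak g_+\times\operatorname{ad}\mathfrak g_-$. Each factor has dimension at most $n$, and unused coordinates can be added to match Definition 2.

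**The Coupling Is Elementary** Let $\mathfrak p=\mathfrak g_0\oplus\mathfrak g_+$, and let $\Pi$ be the projection onto $\mathfrak p$ along $\mathfrak g_-$. For $g$ near the identity and $\xi\in\mathfrak g$, put

$$\eta=\big(\Pi\operatorname{Ad}(g)|_{\mathfrak p}\big)^{-1}\,\Pi\operatorname{Ad}(g)\,\xi.$$

Then $\eta\in\mathfrak p$ and $\operatorname{Ad}(g)(\xi-\eta)\in\mathfrak g_-$. By (13),

$$\frac{d}{dt}\Big|_{t=0}\log\Phi(g*e^{t\xi})=\chi(\eta).$$

So $d\log\Phi$ is rational in $\operatorname{Ad}(g)$ and linear in the Maurer–Cartan form $g^{-1}dg$. For $g=e^a*e^b$, nilpotence makes both of these polynomial in $(a,b)$. Therefore $d\log\Psi$ is a closed rational one-form, regular at the origin.

**Lemma 7** *Let $\omega$ be a closed rational one-form on $\mathbb C^N$, regular at the origin, whose polar hypersurfaces are defined by irreducible polynomials $\Delta_i$. Then $\omega=\sum_i\kappa_i\,d\Delta_i/\Delta_i+dR$, where $R$ is rational and has poles only on these hypersurfaces.*

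*Proof.* This is classical (cf. Cerveau & Mattei, 1982). Small loops around the hypersurfaces generate the first homology of their complement. Choose the $\kappa_i$ to cancel the periods on these loops. The remaining form has a single-valued primitive $R$. On each line through the origin, $R$ is a single-valued primitive of a rational form with uniformly bounded degree and pole orders. For a suitable $k$, the function $R\prod_i\Delta_i^k$ is thus a polynomial of uniformly bounded degree on these lines. Its Taylor series therefore terminates. ∎

Lemma 7 shows that $\Psi$ has the form (5).

**Returning to Words** For $u$ near $w^j$, define $\gamma(u)\in G$ by $K(wuw)=\gamma(u)T^{j+1}$. Then $p_w(u)=\Phi(\gamma(u))$. By (12),

$$p_w(uwv)=\ell\,\gamma(u)T^j\gamma(v)\,r=\Phi\big(\beta^{-j-1}\gamma(u)*\gamma(v)\big).$$

Equation (14) now gives (6).

To identify $a(u)$ and $b(v)$, write $\gamma=\gamma(u)$ and let $g'=\gamma*\beta^{j+1}(g)*\gamma^{-1}$, where the inverse is taken in $G$. By (12),

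$$T\,K(wuw)\,\beta^{-1}(g)=\beta(g')\,K(wuw)\,T.$$

Differentiate in $g$ at the identity, in direction $\xi$, and put $\xi'=\operatorname{Ad}(\gamma)\beta^{j+1}\xi$. The result is

$$T\,K(wu)\xi\,T=T\,\xi'K(uw)\,T.$$

Cancelling $T$ and comparing with (11) gives $\tau_u=\operatorname{Ad}(\gamma(u))\beta^{j+1}$. Hence

$$\operatorname{Ad}\big(\beta^{-j-1}\gamma(u)\big)=\beta^{-j-1}\tau_u,\qquad\operatorname{Ad}\gamma(v)=\tau_v\beta^{-j-1}.$$

The map $\beta$ is block diagonal in the grading. So $e^{\operatorname{ad}a(u)}$ is the right unitriangular factor in the block LDU decomposition of $\tau_u$, and $e^{\operatorname{ad}b(v)}$ is the left unitriangular factor for $\tau_v$. These factors are rational functions of the matrix, and the logarithm of a unitriangular matrix is a polynomial in it.

Thus $\operatorname{ad}a(u)$ and $\operatorname{ad}b(v)$ are fixed rational functions of $M_{wuw}$ and $M_{wvw}$. Both sides of the logarithmic derivative of (6) are then meromorphic, so they agree almost everywhere.

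**The Converse** Assume (6). Near $w^j$, the function $v\mapsto p_w(uwv)$ and its first derivatives in $u$ span at most $n+1$ dimensions. Analyticity, padding by $w$, and (D) give

$$\dim\ell_w\mathcal D(u)K(w)\le n+1$$

whenever $L$ divides $|u|$. Prefixing long runs of zeros and using (7), we obtain $\dim\ell_0\mathcal D(u)K(w)\le n+1$ for every $u$.

This holds for almost every $w$, and hence for every $w$ by continuity of minors. Therefore $\dim\ell_0\mathcal D(uw)\le n+1+mL$, and Lemma 2 gives a finite state. The reverse direction is symmetric. ∎

### A.5 Proof of Corollary 1

With Gaussian noise, $K(y)$ extends to an entire function with norm at most $\exp(c(1+|y|^2))$. Let $\mathcal F$ be the field of quotients of entire functions with this kind of growth. By Cramer's rule the entries of $M$ belong to $\mathcal F$. So do the coordinates of $a(u)$ and $b(v)$, which we take in the complexifications of $\operatorname{ad}\mathfrak g_\pm$.

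Fix $j$ and write $o=w^j$. The map $(c,u)\mapsto c\gamma(u)$ is a submersion into $G$, and scalar multiples do not affect $\operatorname{Ad}$. So $a$ and $b$ are submersions at $o$. There is thus a set $U\ni o$, the complement of a hypersurface in $\mathbb C^{mjL}$, on which $p_w\ne0$ and both maps are holomorphic submersions.

On $U\times U$, the holomorphic function

$$Z(u,v)=\frac{p_w(uwv)}{p_w(u)p_w(v)}$$

has logarithmic derivative equal to the pullback of $\sum_i\kappa_i\,d\Delta_i/\Delta_i+dR$ under $(a,b)$. Because $(a,b)$ is a submersion, the functions $\Delta_i(a,b)$ vanish to first order along their zero sets and have no common components. Taking residues shows that $Z$ vanishes to order $\kappa_i$ along the $i$th zero set, when that set is nonempty, and vanishes nowhere else.

Normalize $\Delta_i(0,0)=1$. Let $Q$ be the product of those $\Delta_i^{\kappa_i}$ for which $\kappa_i$ is a nonnegative integer. This polynomial is real, because $d\log\Psi$ is real, and it does not depend on $j$. The function $\Theta=Z/Q(a,b)$ belongs to $\mathcal F$ and has no zeros or poles on $U\times U$.

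Every hypersurface of zeros or poles of $\Theta$ is therefore defined by a condition on $u$ alone or on $v$ alone. Such hypersurfaces cancel in

$$\frac{\Theta(u,v)\,\Theta(o,o)}{\Theta(u,o)\,\Theta(o,v)}.$$

This ratio is thus an entire, zero-free element of $\mathcal F$. Hadamard's factorization theorem, applied on generic lines through $(o,o)$, shows that it is $e^B$ for a polynomial $B$ of degree at most two. We can take $B$ real and equal to zero when $u=o$ or $v=o$. Hence $B=(u-o)^TC(v-o)$.

It follows that $e^{-u^TCv}p_w(uwv)$ equals $Q(a(u),b(v))$ times a function of $u$ times a function of $v$. Its rank is at most the number $k$ of monomials of $Q$. This holds on $U\times U$, and everywhere by continuity.

Finally, the mixed Hessian of $\log p_w(uwv)$ has rank at most $d$ by Lemma 2. The mixed Hessian of the logarithm of a positive kernel of rank $k$ has rank at most $k$. The matrix $C$ is the difference of these two Hessians, so $\operatorname{rank}C\le d+k$. ∎
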